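# SHARP PARAMETER DEPENDENCE OF A KERNEL BASED SMALL-UPDATE INTERIOR-POINT METHOD FOR LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho introduced an eligible kernel function with parameters $p\ge e$, $q\ge1$ and showed that its small-update interior-point method needs $O(q^{3/2}(\log p)^3)$ Newton steps per barrier update. We determine the worst case of this number, over all linear optimization problems of all dimensions, for large $r=q\log p$. It is $\Theta(r)$ for the default step size and $\Theta(r^{5/4}(\log r)^{-3/4})$ for exact line search. Over all rules that decrease the proximity function at least as much as the default step, it is $\Theta(r^{3/2})$. Thus the exponent $3/2$ of $q$ cannot be lowered for the rules covered by Cho's proof, and exact line search can be polynomially slower than the default step. The last two lower bounds concern a single update in sufficiently large dimension.

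## 1. Introduction

We consider the linear optimization (LO) problem and its dual,

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$.

Peng, Roos and Terlaky [8] and Bai, El Ghami and Roos [3] developed primal-dual interior-point methods (IPMs) in which one kernel function determines both the search direction and the proximity function. Within the framework of [3], Cho [4] studied

$$\psi(t)=\frac{(\log p)(t^2-1)}2+\frac{p^{q(1/t-1)}-1}{q},\qquad p\ge e,\ q\ge1.\tag{1.2}$$

For small updates, [4] bounds the number of inner iterations per update by $O(q^{3/2}(\log p)^3)$, and the total by $O(q^{3/2}(\log p)^3\sqrt n\log\frac n\epsilon)$. The proof uses the default step size only through the decrease that it guarantees. It therefore covers every step that does at least as well, including exact line search.

Known lower bounds for IPMs, such as those of Todd and Ye [9], Deza, Nematollahi and Terlaky [6], and Allamigeon et al. [2], concern the dependence on the dimension. We know of none in terms of the parameters of (1.2). In unconstrained minimization, the slow progress of steepest descent with exact line search was analyzed by Akaike [1]. For smooth strongly convex functions, however, its worst-case rate is no worse than that of the best fixed step [5].

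In this paper we find the exact dependence on $p$ and $q$. For large $r=q\log p$, the worst-case number of inner iterations after one small update is as follows.

| Step size | Inner iterations per update |
|---|---|
| default | $\Theta(r)$ |
| exact line search | $\Theta\big(r^{5/4}/(\log r)^{3/4}\big)$ |
| worst rule that decreases the proximity at least as much as the default | $\Theta(r^{3/2})$ |

For the default step we also obtain the total $\Theta(r\sqrt n\log\frac n\epsilon)$ on every problem, for large $n$ and $\epsilon\le1$. The other two lower bounds are attained in the first outer iteration, from a point on the central path, on problems whose dimension is large in terms of $r$.

The example works as follows. A small update leaves the scaled iterate at distance $O(1)$ from the new center. Two exact line searches then lower the proximity function while moving the iterate to distance $\Theta(\sqrt r)$. During the return, each step frees one coordinate from the barrier and drives another into it, which keeps the steps short.

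Section 2 describes the algorithm and Section 3 collects properties of the kernel function. Section 4 proves the upper bounds and settles the default step. Section 5 constructs the example, and Section 6 lists what remains open.

Products and roots of vectors are componentwise, $\mathbf e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. The constants $C$ and those in $O,\Omega,\Theta$ may depend on the fixed numbers $\tau,\theta_0$ of Section 2, but not on $p,q,n,\epsilon$ or the problem. The symbol $o(1)$ refers to $r\to\infty$.

## 2. Preliminaries

For a strictly feasible point and $\mu>0$, let $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$. The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{2.1}$$

The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal, and their sum is $-\nabla\Psi(v)$.

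We fix $\tau\ge1$ and $\theta_0>0$, and use the update parameter $\theta=\theta_0/\sqrt n$, assumed to be at most $1/2$.

**Algorithm.** Start from $\mu=1$ and a strictly feasible point with $\Psi(v)\le\tau$. While $n\mu\ge\epsilon$, perform an outer iteration:

1. Replace $\mu$ by $(1-\theta)\mu$.
2. While $\Psi(v)>\tau$, perform an inner iteration: solve (2.1) and take a step that keeps $x$ and $s$ positive.

Let $\delta=\frac12\|\nabla\Psi(v)\|$, and let $\rho$ be the inverse of $-\frac12\psi'$ on $(0,1]$. The *default step size* is $1/\psi''(\rho(2\delta))$.

**Lemma 2.1** ([3, Theorem 4.6]; see [4, Lemma 4.8]). *For the kernel (1.2), the default step is strictly feasible and decreases $\Psi$ by at least $\delta^2/\psi''(\rho(2\delta))$.*

A step-size rule is *admissible* if every step decreases $\Psi$ at least as much as the default step from the same point. *Exact line search* minimizes $\Psi$ over the strictly feasible steps, so it is admissible.

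For given $p,q$, let $K_{\rm def}$ and $K_{\rm ex}$ be the largest numbers of inner iterations in one outer iteration with the default step and with exact line search. The maximum is over all dimensions, problems and starting points. Define $K_{\rm adm}$ by maximizing over all admissible rules as well.

## 3. The kernel function

Put $r=q\log p\ge1$, $L=\log r$, $\kappa=r+3$ and $B(t)=e^{r(1/t-1)}$. We work with $f=\psi/\log p$:

$$f(t)=\frac{t^2-1}2+\frac{B(t)-1}r,\qquad f'(t)=t-\frac{B(t)}{t^2},\qquad f''(t)=1+\frac{(r+2t)B(t)}{t^4}.$$

The function $f''$ is decreasing and exceeds $1$, and $f''(1)=\kappa$. Write

$$F(v)=\sum_i f(v_i),\qquad g=\nabla F(v),\qquad G=\|g\|.$$

The inner loop stops when $F\le\sigma:=\tau/\log p$, where $1/r\le\sigma\le\tau$.

**Lemma 3.1.** *The following inequalities hold.*

*(i) $\frac12(t-1)^2\le f(t)\le\frac12f'(t)^2$ for $t>0$. For $t\ge1$, also $f'(t)\le\kappa(t-1)$ and $f(t)\le\frac\kappa2(t-1)^2$.*

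*(ii) $f'(t)^2\ge2rf(t)$ for $t\le1$, and $f'(t)^2\ge\frac1{16}\min\{1,rf(t)\}$ for $t>0$.*

*(iii) $f''(t)\le25r(1+\max\{-f'(t),0\})$ for $t\ge1/4$.*

*Proof:* Part (i) and the first claim of (ii) follow by integrating the bounds on $f''$, using $(f'^2)'=2f'f''$.

For the rest of (ii), let $t_1>1$ satisfy $f(t_1)=1/r$. Then $t_1^2\ge1+2/r$, so $r(1-1/t_1)\ge1-1/\sqrt3$ and $f'(t_1)\ge1-B(t_1)>1/4$. On $[1,\infty)$, $f'^2$ is an increasing concave function of $f$, because its derivative with respect to $f$ is $2f''$. This gives the claim.

For (iii), use $B(t)/t^2\le1+\max\{-f'(t),0\}$ and $(r+2t)/t^2\le24r$. $\square$

From now on we multiply the search direction by $2/\log p$, so that $d_x+d_s=-2g$. This only changes the unit of the step size. A strictly feasible step $\alpha$ gives

$$(v^+)^2=(v+\alpha d_x)(v+\alpha d_s)=\bar v^2-\omega^2,\qquad \bar v=v-\alpha g,\quad \omega=\tfrac\alpha2(d_x-d_s).\tag{3.1}$$

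Put $h=\alpha G$. By orthogonality $\|\omega\|=h$, and therefore

$$0\le\bar v_i-v_i^+\le\min\{|\omega_i|,\ \omega_i^2/\bar v_i\},\qquad \|v^+-v\|\le2h.\tag{3.2}$$

In these units the default step is $\alpha=1/(2f''(t_*))$, where $-f'(t_*)=2G$. It decreases $F$ by at least $G^2/(4f''(t_*))$.

**Lemma 3.2.** *Let $g\neq0$, $B_i(\alpha)=B(v_i^+)$ and $E(\alpha)=F(v^+)$. Each $\log B_i$ is convex, and $E-\frac1r\sum_iB_i$ is affine. The exact line search step is the unique zero of $E'$.*

*Proof:* The function $1/v_i^+=\exp\big(-\frac12\log(v_i+\alpha d_{x,i})-\frac12\log(v_i+\alpha d_{s,i})\big)$ is convex. Also $\|v^+\|^2$ is affine, since $d_x^Td_s=0$. Hence $E$ is convex. It is analytic, has $E'(0)=-G^2<0$, and tends to infinity at the right end of its domain. $\square$

## 4. Complexity analysis

Put $M=\min\{r,\sqrt n\}$. We begin with the effect of an update and of a default step.

**Lemma 4.1.** *Let $F(v^0)\le\sigma$ and $v=v^0/\sqrt{1-\theta}$. Then $f(v_i)\le f(v_i^0)+O(1/\sqrt n)$ for all $i$, and $F(v)=O(M)$.*

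*Proof:* Lemma 3.1(i) gives $\|v^0-\mathbf e\|\le\sqrt{2\tau}$, so $\|v-\mathbf e\|=O(1)$. Since $B$ decreases, $f(v_i)\le f(v_i^0)+\theta v_i^2/2$. This proves the first claim and $F(v)=O(\sqrt n)$.

Moreover $f(v_i)\le f(v_i^0)$ if $v_i\le1$, and $f(v_i)\le\kappa(v_i-1)^2/2$ otherwise. Hence $F(v)=O(r)$. $\square$

**Lemma 4.2.** *At the start of every inner iteration of an admissible rule, $G\ge1/4$ and $1/v_i\le1+\log(Cr^2)/r$ for all $i$. The step decreases $F$ by $\Omega(G/r)$. A default step satisfies $\|v^+-v\|\le1/(2r)$.*

*Proof:* Since $F>1/r$, Lemma 3.1(ii) gives $G\ge1/4$. Since $F=O(r)$, we have $B(v_i)\le1+r(F+\frac12)=O(r^2)$, which bounds $1/v_i$.

It follows that $f''(\min\{v_i,1\})=O(r^3)$. Integrating $(f'^2)'=2f'f''$ gives $G^2=O(r^3F)=O(r^4)$. Thus $B(t_*)=t_*^2(2G+t_*)=O(r^2)$ and $t_*=\Omega(1)$. Consequently

$$2rG\le f''(t_*)=1+\frac{(r+2t_*)(2G+t_*)}{t_*^2}=O(rG).$$

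The upper bound gives the decrease. The lower bound gives $h\le1/(4r)$ for the default step, and (3.2) applies. $\square$

We shall use repeatedly that a decrease of $F$ by $a\sqrt F$ lowers $\sqrt F$ by at least $a/2$.

**Theorem 4.3.** *For all $p\ge e$ and $q\ge1$, we have $K_{\rm adm}=O(r^{3/2})$ and $K_{\rm def}=\Theta(r)$. If $n\ge n_0(\tau,\theta_0)$ and $\epsilon\le1$, then on every problem the algorithm with the default step performs $\Theta(r\sqrt n\log\frac n\epsilon)$ inner iterations.*

*Proof:* Since $G\ge\sqrt{2F}$, an admissible step decreases $F$ by $\Omega(\sqrt F/r)$. Lemma 4.1 then bounds the number of steps by $O(r\sqrt M)=O(r^{3/2})$.

Now consider default steps, and let $v^0$ be the point before the update. If $v_i\le1$, then $v_i>t_*$ and $-f'(v_i)\le f''(t_*)(1-v_i)$, so $v_i^+\le\bar v_i\le1$. If $v_i>1$, then $v_i^+\le v_i$. Throughout the inner loop, every coordinate $v_i>1$ therefore satisfies $f(v_i)\le f(v_i^0)+C/\sqrt n$.

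Among these coordinates, those with $f(v_i)>2C/\sqrt n$ contribute at most $2F(v^0)\le2\tau$ to $F$. All other coordinates satisfy $g_i^2=\Omega(Mf(v_i))$, by Lemma 3.1(ii). While $F\ge4\tau$, each step thus decreases $F$ by $\Omega(\sqrt{MF}/r)$. Since $F=O(M)$ initially, there are $O(r)$ such steps. Each remaining step decreases $F$ by $\Omega(1/r)$, so $K_{\rm def}=O(r)$.

For the lower bound, let $N=\Theta(\sqrt n\log\frac n\epsilon)$ be the number of outer iterations. Before each update, and at termination, $\|v\|$ is within $\sqrt{2\tau}$ of $\sqrt n$. For $n\ge8\tau$, each update therefore increases $\|v\|$ by at least $\theta_0/4$. A default step changes $\|v\|$ by at most $1/(2r)$. So there are at least $2r(N\theta_0/4-2\sqrt{2\tau})=\Omega(rN)$ inner iterations. $\square$

For the rest of this section $r$ is large. By Lemma 4.2, all coordinates are then at least $1-O(L/r)\ge1/2$. We compare exact line search with trial steps that may be much longer than the default step.

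**Lemma 4.4.** *There are absolute constants $c_1,c_2>0$ with the following property. If $v\ge\mathbf e/2$, $0<\alpha\le c_1/r$ and $h=\alpha G\le1/10$, then the step $\alpha$ is strictly feasible and*

$$F(v)-F(v^+)\ge c_2\sum_i\vartheta_i-Ce^{Crh^2}\alpha h^2G^2,$$

*where $\vartheta_i=\max\{\alpha f(v_i),\ \min\{\alpha g_i^2,|g_i|/r\}\}$.*

*Proof:* Feasibility follows from $\|\alpha d_x\|,\|\alpha d_s\|\le2h$. For small $c_1$ we have $\bar v\ge\mathbf e/2$. By (3.2), the numbers $\xi_i=\bar v_i-v_i^+\ge0$ have sum at most $2h^2$, and $v^+\ge\mathbf e/4$.

*Case 1: $\xi_i\le\alpha|g_i|/2$.* Here $v_i^+=v_i-\alpha'g_i$ with $\alpha/2\le\alpha'\le3\alpha/2$. If $\alpha'f''(\min\{v_i,1\})\le1$, the coordinate does not cross $1$, and Taylor's formula gives a decrease of at least $\alpha g_i^2/4$.

Otherwise, for small $c_1$, Lemma 3.1(iii) gives $v_i<1$, $|g_i|\ge1$ and $1/(50r)\le v_i^+-v_i<1$. Hence $B(v_i^+)\le e^{-1/100}B(v_i)$, while $B(v_i)\ge|g_i|/4$. The quadratic term of $f$ grows by at most $2(v_i^+-v_i)\le3c_1|g_i|/r$. For small $c_1$, the decrease is therefore $\Omega(|g_i|/r)$.

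We have $f(v_i)\le g_i^2/2$, and convexity gives $f(v_i)\le|g_i|$ when $v_i<1$. In both situations the decrease is thus $\Omega(\vartheta_i)$.

*Case 2: $\xi_i>\alpha|g_i|/2$.* Here $|v_i^+-v_i|\le3\xi_i$ and $\vartheta_i\le\alpha g_i^2\le4\xi_i^2/\alpha$. By Lemma 3.1(iii) and Gronwall's inequality, $f''\le25r(1+|g_i|)e^{75r\xi_i}$ between $v_i$ and $v_i^+$. Taylor's formula, with $|g_i|\le2\xi_i/\alpha$ and $r\le1/\alpha$, gives

$$f(v_i^+)-f(v_i)\le Ce^{Cr\xi_i}\xi_i^2/\alpha .$$

Summing over $i$ and using $\sum_i\xi_i^2/\alpha\le4h^4/\alpha=4\alpha h^2G^2$ proves the lemma. $\square$

**Lemma 4.5.** *An inner iteration with exact line search decreases $F$ by $\Omega(\min\{F/r,\ r^{-3/4}\sqrt F\})$.*

*Proof:* If $G\ge r^{1/4}\sqrt F$, apply Lemma 4.2. Otherwise apply Lemma 4.4 with $\alpha=c_1\min\{1/r,\ r^{-3/4}F^{-1/2}\}$. Then $h^2\le c_1^2/r$, so the error term is $O(\alpha F/\sqrt r)$, whereas $\sum_i\vartheta_i\ge\alpha F$. $\square$

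This already gives $K_{\rm ex}=O(r^{5/4})$. To find the logarithmic factor we consider two steps together.

**Lemma 4.6.** *Let an inner iteration start at $v$ with $F=F(v)\ge r/L^2$, and put $\Lambda=\sqrt F\,(L/r)^{3/4}$. Then two consecutive exact line search steps decrease $F$ by $\Omega(\Lambda)$.*

*Proof:* Note that $F=r^{1+o(1)}$ and $\Lambda=r^{-1/4+o(1)}$. We may assume that each of the two steps decreases $F$ by at most $\Lambda$. Let $\alpha$ be the first step size, $v^+$ the point reached, $g^+=\nabla F(v^+)$ and $G^+=\|g^+\|$. Then $F(v^+)\ge F/2$, and Lemma 4.2 gives

$$G,\ G^+=O(r\Lambda)=r^{3/4+o(1)}.$$

The main task is to improve this to

$$G^+=O(r\Lambda/L).\tag{4.1}$$

Let $T=\{i:g_i^+\le-r^{0.7}\}$. For $i\in T$ we have $B_i(\alpha)\ge|g_i^+|/2$. We claim that

$$\alpha(\log B_i)'(\alpha)=\Omega(L),\qquad i\in T.\tag{4.2}$$

If $g_i>-r^{0.69}$, then $B_i(0)\le1+r^{0.69}$, and (4.2) follows from the convexity of $\log B_i$.

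Suppose instead that $g_i\le-r^{0.69}$. We first show that $\alpha\ge r^{-1.68}$. If not, then $h\le r^{-0.93+o(1)}$ and $1\le\bar v_j/v_j^+\le2$ for all $j$. By (3.1), the equation $E'(\alpha)=0$ reads

$$\sum_j\frac{\bar v_j}{v_j^+}\,g_jg_j^++\sum_j\frac{g_j^+\omega_j^2}{\alpha v_j^+}=0 .$$

The term $j=i$ of the first sum is at least $r^{1.39}$. If $g_jg_j^+<0$, the positive factor is at most $\kappa|v_j^+-v_j|$. The negative terms of the first sum therefore total at most $4\kappa h(G+G^+)\le r^{0.82+o(1)}$ in absolute value. The second sum is at most $2hGG^+\le r^{0.57+o(1)}$ in absolute value. This is a contradiction.

The function $z_i(\alpha)=(v_i^+)^2$ is quadratic, so

$$\alpha z_i'(\alpha)=2\big(z_i(\alpha)-z_i(0)\big)-2\alpha v_i|g_i|\le O(L/r)-r^{-0.99}.$$

Since $(\log B_i)'=-rz_i'/(2z_i^{3/2})$, (4.2) holds in this case too.

By Lemma 3.2 and $E'(\alpha)=0$,

$$\Lambda\ge E(0)-E(\alpha)=\frac1r\sum_i\big(B_i(0)-B_i(\alpha)+\alpha B_i'(\alpha)\big).$$

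Every summand is nonnegative by convexity. By (4.2), those with $i\in T$ are $\Omega(L|g_i^+|)$. Hence $\sum_{i\in T}|g_i^+|=O(r\Lambda/L)$.

For $i\notin T$ we have $|g_i^+|\le r^{0.7}$, because $g_i^+\le v_i^+=O(\sqrt r)$. Apply Lemma 4.4 at $v^+$ with the trial step $r^{-1.7}$. It gives

$$\Lambda\ge r^{-1.7}\Big(c_2\sum_{i\notin T}(g_i^+)^2-o(1)\Big).$$

So the part of $g^+$ outside $T$ has norm at most $r^{0.725+o(1)}=o(r\Lambda/L)$. This proves (4.1).

Finally, apply Lemma 4.4 at $v^+$ with the trial step $\alpha'=c_3\Lambda/F$. By (4.1), $h'=\alpha'G^+=O(c_3\sqrt{L/r})$. For a small constant $c_3$ we have $e^{Cr(h')^2}\le r^{1/4}$, so the error term is at most $\alpha'r^{3/4+o(1)}=o(\alpha'F)$. The second step therefore decreases $F$ by $\Omega(\alpha'F)=\Omega(\Lambda)$. $\square$

**Theorem 4.7.** *For large $r$, $K_{\rm ex}=O(r^{5/4}L^{-3/4})$.*

*Proof:* By Lemmas 4.1 and 4.6, there are $O(\sqrt r\,(r/L)^{3/4})$ steps with $F\ge r/L^2$. By Lemma 4.5, there are $O(rL+r^{5/4}/L)$ steps with $1\le F<r/L^2$. By Lemma 4.2, there are $O(r)$ steps with $F<1$. $\square$

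## 5. The worst-case example

We first describe a model iteration and show that it is a limit of runs of the algorithm. We then choose its parameters.

Put

$$\varphi(z)=f(\sqrt z),\qquad \gamma(z)=2z\varphi'(z)=z-B(\sqrt z)/\sqrt z.$$

The function $\gamma$ is increasing and concave, with $\gamma(1)=0$ and $\gamma'(1)=\kappa/2$.

The model is specified by *links* $\ell_0,\dots,\ell_{K-1}\in[0,1]$. Its state consists of a number $\beta$ and pairs $(u_j,w_j)$ with $u_j>|w_j|$, for $1\le j\le K$. Its proximity function is

$$H=\frac\kappa2\beta^2+\sum_{j=1}^K\varphi(z_j),\qquad z_j=u_j^2-w_j^2 .$$

Initially $\beta=\beta_0:=\theta_0/\sqrt8$ and $(u_j,w_j)=(1,0)$. With the convention $\Delta u_0=\Delta\beta$, the direction is defined recursively by

$$\Delta\beta=-\kappa\beta,\qquad \Delta w_j=\ell_{j-1}\Delta u_{j-1},\qquad u_j\Delta u_j-w_j\Delta w_j=-\gamma(z_j).\tag{5.1}$$

A step $\alpha$ adds $\alpha$ times this direction to the state, so

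$$z_j^+=z_j-2\alpha\gamma(z_j)+\alpha^2\chi_j,\qquad \chi_j=(\Delta u_j)^2-(\Delta w_j)^2.\tag{5.2}$$

We call positive step sizes $\alpha_0,\dots,\alpha_{K-1}$ a *stationary run* if they preserve $u_j>|w_j|$ and $H>0$, and each $\alpha_k$ is a stationary point of $H$ along the current direction.

**Lemma 5.1.** *Fix $r$ and a stationary run. For every large even $n$ there is an LO problem with $n$ variables for which $x=s=\mathbf e$ is feasible, with the following property. Start at this point, update $\mu$ once, and perform $K$ exact line search steps. Then, at the start and after each step, $F(v)\to2H$ and $v_1^2\to z_1$ as $n\to\infty$.*

*Proof:* The construction combines Halmos's dilation of a contraction [7], the usual doubling that produces a self-dual problem, and repetition of coordinates as in [6].

Let $W$ be the matrix with indices $0,\dots,K$ whose only nonzero entries are $W_{j+1,j}=\ell_j$. Since $\|W\|\le1$, the matrix

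$$U=\begin{pmatrix}W&(I-WW^T)^{1/2}\\ (I-W^TW)^{1/2}&-W^T\end{pmatrix}$$

is orthogonal. Call its $2K+2$ indices *types*. Divide $n/2$ coordinates among the types as follows:

- Each type $j=1,\dots,K$ receives the single coordinate $j$.
- Each of the last $K+1$ types receives $\lfloor\sqrt n\rfloor$ coordinates.
- Type $0$ receives all remaining coordinates.

If type $t$ has $n_t$ coordinates, put $\nu_t=n_t^{-1/2}$. Define the isometry $J:\mathbf R^{2K+2}\to\mathbf R^{n/2}$ by $(Ja)_i=\nu_ta_t$ for $i$ of type $t$. Choose $A$ of full row rank with

$$\ker A=\{(J(I+U)a,\ J(I-U)a):a\in\mathbf R^{2K+2}\},$$

and set $b=A\mathbf e$, $c=\mathbf e$. Because $U^TU=I$, every vector $(J(I-U)a,\ J(I+U)a)$ is orthogonal to $\ker A$.

Suppose that $x/\sqrt\mu=(u+w,u-w)$ and $s/\sqrt\mu=(u-w,u+w)$, where $u,w$ are constant on each type. Put $z_t=u_t^2-w_t^2$. The system

$$u_ta_t-w_t(Ua)_t=-\gamma(z_t)/\nu_t\quad\text{for all types }t\tag{5.3}$$

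is nonsingular, since $|w_t|<u_t$. The changes $\Delta u=Ja$, $\Delta w=JUa$ satisfy the feasibility equations and $s\Delta x+x\Delta s=-2\mu vg$. By uniqueness they give the search direction. The form of $(x,s)$ is therefore preserved, and $F=2\sum_t\varphi(z_t)/\nu_t^2$.

Write $u_t=1+\nu_t\tilde u_t$ and $w_t=\nu_t\tilde w_t$. A step adds $\alpha a$ to $\tilde u$ and $\alpha Ua$ to $\tilde w$. The functions $\gamma(z_t)/\nu_t$ and $\varphi(z_t)/\nu_t^2$ extend analytically to $\nu_t=0$, with values $\kappa\tilde u_t$ and $\kappa\tilde u_t^2/2$.

After the update, $w=0$ and $u=(1-\theta)^{-1/2}\mathbf e$. As $n\to\infty$, we get $\tilde u_0\to\beta_0$ and $\tilde u_t\to0$ for $t\ne0$. For the types with $\nu_t\to0$, equation (5.3) becomes $a_t=-\kappa\tilde u_t$. In the limit, the last $K+1$ types thus keep $\tilde u_t=0$ and contribute nothing to $F$. The other types obey (5.1), with $\beta=\tilde u_0$ and $F=2H$.

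Assume inductively that the states before step $k$ converge. Then so do the directions, and the line search functions converge with their derivatives on a neighborhood of $[0,\alpha_k]$. The limit function $2H$ is convex by Lemma 3.2. It is analytic and has negative derivative at $0$, so its derivative changes sign strictly at $\alpha_k$. Hence the exact step sizes converge to $\alpha_k$, and the next states converge. $\square$

**Lemma 5.2.** *For large $r$ there are links and a stationary run of length $K=\Omega(r^{5/4}L^{-3/4})$ such that $H=\Omega(r)$ throughout, and $z_1=\Omega(r)$ after the first two steps.*

*Proof:* We prescribe the step sizes and choose the links to make them stationary. Let

$$\alpha_0=\eta Lr^{-3/2},\quad \alpha_1=\frac1{2\kappa},\quad \alpha_2=\frac1{r^2},\quad \alpha_3=\frac1\kappa,\quad \alpha_k=\alpha_*:=C_*L^{3/4}r^{-5/4}\ \ (k\ge4),$$

and $K=\lfloor\zeta/\alpha_*\rfloor$. The constants are fixed in this order: $\eta$ small, $\zeta\le1/100$ small, and $C_*$ large. For large $r$,

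$$\alpha_k\le1/\kappa,\qquad \sum_k\alpha_k\le\zeta+o(1),\qquad 4\sum_k\alpha_k^2\le\alpha_*.\tag{5.4}$$

*Choice of the links.* By (5.1) and induction, all pairs $j>k$ equal $(1,0)$ before step $k$, and they have $\Delta u_j=0$ in that step. In particular, $\ell_k$ has no effect before step $k$. During step $k$ it affects only pair $k+1$, for which $z_{k+1}=1-(\alpha\ell_k\Delta u_k)^2$.

Let $S_k$ be minus the derivative of $\frac\kappa2\beta^2+\sum_{j\le k}\varphi(z_j)$ along step $k$, at $\alpha=\alpha_k$. It does not depend on $\ell_k$. Put

$$D_{k+1}=(\alpha_k\ell_k\Delta u_k)^2,\qquad \Gamma_{k+1}=-\gamma(1-D_{k+1}).$$

The step $\alpha_k$ is stationary exactly when

$$\frac{D_{k+1}\Gamma_{k+1}}{1-D_{k+1}}=\alpha_kS_k.\tag{5.5}$$

For $D=\Theta(L/r)$ we have $-\gamma(1-D)=(1+o(1))e^{rD/2}$. Hence, if

$$r^{-1/2}\le\alpha_kS_k\le r^2,\tag{5.6}$$

the intermediate value theorem gives a solution of (5.5) with

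$$\frac L{2r}\le D_{k+1}\le\frac{8L}r,\qquad \Gamma_{k+1}=\Theta(\alpha_kS_kr/L).\tag{5.7}$$

We then set $\ell_k=\sqrt{D_{k+1}}/(\alpha_k|\Delta u_k|)$. This is at most $1$ provided that

$$\alpha_k|\Delta u_k|\ge3\sqrt{L/r}.\tag{5.8}$$

It remains to verify (5.6), (5.8) and feasibility at each step. The term $\frac\kappa2\beta^2$ contributes $\kappa^2\beta^2(1-\kappa\alpha_k)$ to $S_k$. Pair $j$ contributes

$$\frac{\gamma(z_j^+)}{z_j^+}\big(\gamma(z_j)-\alpha_k\chi_j\big)=-\frac{\gamma(z_j^+)}{z_j^+}\big(u_j^+\Delta u_j-w_j^+\Delta w_j\big).\tag{5.9}$$

*Step 0.* We have $S_0=\Theta(r^2)$ and $\alpha_0|\Delta\beta|=\Theta(\eta L/\sqrt r)$. So (5.6) and (5.8) hold, with $\ell_0=o(1)$ and $\Gamma_1=\Theta(\eta r^{3/2})$. At all times $0\le\beta\le\beta_0$ and $w_1=\ell_0(\beta-\beta_0)$. Therefore, throughout the run,

$$w_1=o(1),\qquad \Delta w_1=o(r).\tag{5.10}$$

*Step 1.* By (5.1) and (5.10), $\Delta u_1=(1+o(1))\Gamma_1$. Hence (5.8) holds, and $Z:=(u_1^+)^2=\Theta(\eta^2r)$. By (5.9), the contribution of pair $1$ has absolute value $O(\Gamma_1+\alpha_1\Gamma_1^2)=O(\eta^2r^2)$. That of $\beta$ is $(\frac12+o(1))\kappa^2\beta_0^2$.

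Fix $\eta$ so small that $S_1=\Theta(r^2)$. Then (5.6) holds, $Z=\Theta(r)$, $\Gamma_2=\Theta(r^2/L)$ and $\ell_1\sqrt Z=o(1)$.

*Estimates for steps $k\ge2$.* We prove by induction that the following hold before step $k$:

(a) $0.9Z\le u_1^2\le Z$.

(b) For $2\le j<k$: $|u_j-1|\le0.1$, $|w_j|\le0.1$ and $z_j\ge1-\alpha_*$.

(c) $4\sqrt{L/r}\le\alpha_k\Gamma_k=O(1/L)$.

They hold for $k=2$. Assume that they hold up to step $k$, and consider the three kinds of pairs.

For pair $1$, (a) and (5.10) give $\Delta u_1=-(1+o(1))u_1$. With (5.4), this preserves (a). By the right side of (5.9), the pair contributes between $Z/2$ and $2Z$ to $S_k$. Also $\Delta w_2=\ell_1\Delta u_1=o(1)$.

For $2\le j<k$, (b) gives $-Cr\alpha_*\le\gamma(z_j)\le u_j^2$, where $r\alpha_*=o(1)$. Thus $|\Delta u_j|\le1.1+|\Delta w_j|/9$. Induction along the chain shows that $|\Delta u_j|\le2$ for $2\le j<k$, and $|\Delta w_j|\le2$ for $2\le j\le k$. Concavity of $\gamma$ and $\alpha_k\le1/\kappa$ give $z-2\alpha_k\gamma(z)\ge\min\{z,1\}$. Hence

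$$z_j^+\ge\min\{z_j,1\}-4\alpha_k^2,\qquad 2\le j<k.\tag{5.11}$$

For pair $k$, we have $u_k=1$, $w_k^2=D_k$ and $\Delta u_k=\Gamma_k+O(1)=(1+o(1))\Gamma_k$. So (c) implies (5.8). By (5.2), (5.7) and (c),

$$u_k^+=1+o(1),\qquad w_k^+=o(1),\qquad z_k^+\ge1.$$

By (5.9), this pair contributes between $-2\Gamma_k$ and $0$ to $S_k$.

Each pair $j\ge2$ thus leaves step $j$ within $o(1)$ of $(1,0)$, with $z_j\ge1$. Afterwards its entries move at speed at most $2$, and it obeys (5.11). By (5.4), (b) is preserved. In particular, the step is feasible. By (5.9), each pair $2\le j<k$ contributes between $-Cr\alpha_*$ and $C$ to $S_k$, with $C$ absolute.

*Completion of the induction.* We still need (5.6) for step $k$ and (c) for step $k+1$.

For $k=2$, the contribution of $\beta$ dominates and $S_2=\Theta(r^2)$. So $\alpha_2S_2=\Theta(1)$, $\Gamma_3=\Theta(r/L)$ and $\alpha_3\Gamma_3=\Theta(1/L)$, as required.

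For $k\ge3$, the contribution of $\beta$ vanishes, because step $3$ ends at $\beta=0$. Hence

$$Z/2-C\zeta r-2\Gamma_k\le S_k\le2Z+Ck .$$

Fix $\zeta$ so that $C\zeta r\le Z/8$. If $\Gamma_k=O(r/L)$, as is true for $k=3$, then $S_k\ge Z/4$. The upper bound gives $\alpha_kS_k=O(1)$, with a constant that does not depend on $k$ or $\Gamma_k$. So (5.6) holds, and (5.7) gives $\Gamma_{k+1}=O(r/L)$ uniformly in $k$. This yields the upper bound in (c). Since $\alpha_k\ge\alpha_*$, we also have

$$\alpha_{k+1}\Gamma_{k+1}=\Omega(\alpha_*^2Zr/L)=\Omega\big(C_*^2\sqrt{L/r}\big).$$

A large $C_*$ gives the lower bound in (c), which closes the induction.

Finally, $H\ge\kappa\beta^2/2=\Omega(r)$ before steps $0$ and $1$. Afterwards $z_1=\Omega(r)$ and $H\ge\varphi(z_1)=\Omega(r)$. $\square$

**Theorem 5.3.** *Fix $\tau\ge1$ and $\theta_0>0$. There is $r_0$ such that, for all $p\ge e$ and $q\ge1$ with $r=q\log p\ge r_0$,*

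$$K_{\rm def}=\Theta(r),\qquad K_{\rm ex}=\Theta\!\left(\frac{r^{5/4}}{(\log r)^{3/4}}\right),\qquad K_{\rm adm}=\Theta(r^{3/2}).$$

*For every even $n$ that is large enough in terms of $r,\tau,\theta_0$, the last two orders are attained in the first outer iteration on one problem with $n$ variables, started on the central path.*

*Proof:* Theorems 4.3 and 4.7 give the first statement and the upper bounds.

Apply Lemma 5.1 to the run of Lemma 5.2. For large $r$, and then large even $n$, we have $F=\Omega(r)>\tau\ge\sigma$ during the first $K$ exact line search steps. They all belong to the first outer iteration, so $K_{\rm ex}\ge K$.

On the same problem, use exact line search for two steps and the default step afterwards. This rule is admissible. After the two steps $v_1=\Omega(\sqrt r)$, whereas the inner loop cannot stop until $v_1\le1+\sqrt{2\tau}$. By Lemma 4.2, each default step changes $v_1$ by at most $1/(2r)$. So $\Omega(r^{3/2})$ further steps are needed. $\square$

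## 6. Concluding remarks

For the default step, the factor $q^{3/2}(\log p)^3$ in the small-update bound of [4] can be replaced by $q\log p$, and by nothing of smaller order. For the whole class of admissible rules it can be replaced by $(q\log p)^{3/2}$, which is optimal per update. Exact line search lies strictly between the two. Its worst case per update exceeds that of the default step by a factor of order $r^{1/4}/(\log r)^{3/4}$.

We have not shown that the two superlinear counts can recur in a constant fraction of the outer iterations. The total bounds obtained by multiplying them by $\sqrt n\log\frac n\epsilon$ are therefore not known to be tight. The limit argument of Lemma 5.1 also gives no explicit dimension for the example, and it would be of interest to find the smallest one.
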